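\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newcommand{\alg}{\textsc{BL-Moss}}
\newcommand{\moss}{\textsc{Moss}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}

\title{Ballooning Multi-Armed Bandits: A Short Regret Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main result of Ghalme, Dhamal, Jain, Gujar and Narahari on ballooning multi-armed bandits. It states that their algorithm \alg\ has regret $O(\sqrt{T\log(2\lambda T)/(2\lambda)})$ if the arrival time of the best arm has tail at most $e^{-\lambda t}$, and regret $O(T^{(1+\beta)/(1+2\beta)})$ if the tail is at most $t^{-\beta}$. The original proof rests on the regret theorem for \moss, which is proved with a maximal inequality and peeling, and on an informal comparison between arriving arms and fixed arms. We use none of these. One pointwise inequality controls the index of the best available arm, and the only results we quote are Hoeffding's lemma and inequality. We obtain the bounds for every value of the tuning parameter, with explicit constants. We also prove the accompanying linear lower bound by a direct count.
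\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit (MAB) problem, a learner repeatedly pulls one of several arms with unknown reward distributions and competes with the best arm. Ghalme et al.~\cite{ghalme} introduced the \emph{ballooning} variant (BL-MAB), where a new arm may appear in every round and the learner competes with the best arm that has appeared so far. A typical example is a question-and-answer site that has to pick an answer to display while further answers are being posted.

Ghalme et al.\ show that linear regret is unavoidable in general. Their main result is that sub-linear regret becomes possible once the best arm tends to arrive early, however the other arms arrive \cite[Theorems 3 and 4]{ghalme}. It is attained by \alg, which runs the \moss\ policy of Audibert and Bubeck~\cite{ab} on the earliest arms and ignores the rest.

\subsection{Motivation}

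Although the algorithm is simple, a complete proof along the original lines has three layers.

The first layer is the $O(\sqrt{kT})$ regret bound for \moss\ with $k$ fixed arms, which \cite{ghalme} quotes. Its hard step is to show that the index of the best arm is seldom much too low, even though the number of samples of that arm is random. This is done by \emph{peeling}: one cuts the range of sample sizes into geometric blocks, applies a maximal inequality on each block, and estimates the resulting series. The simplest proof we know, by Garivier et al.~\cite[Appendix A]{ghms}, still takes this route.

The second layer transfers the bound from fixed arms to arriving arms. This step is argued only informally \cite[Observation 1]{ghalme}. It is not immediate, because delaying an arm changes both the run of the algorithm and the benchmark.

The third layer tunes the number of explored arms. It uses two lemmas, two auxiliary claims, three properties of the Lambert $W$ function, and a case analysis for each tail.

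\subsection{Our Contributions}

\begin{itemize}
\item We replace peeling and the maximal inequality by one pointwise inequality, in which the random sample size cancels (Lemma~\ref{lem:under}). This is the main new step.
\item We bound the regret round by round against the best available arm, so that no transfer from fixed arms is needed (Lemma~\ref{lem:internal}).
\item We deduce both main theorems of \cite{ghalme}, including the optimal tuning, from a one-line identity for each tail (Theorems~\ref{thm:exp} and~\ref{thm:pareto}).
\item We prove the linear lower bound by counting, without the simulation argument or the Lai--Robbins theorem used in \cite{ghalme} (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:lower} gives the lower bound and the tail assumptions. Section~\ref{sec:prelim} lists the tools, and Section~\ref{sec:main} proves the main result. Section~\ref{sec:related} identifies the ideas taken from earlier work, and Section~\ref{sec:discussion} concludes.

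\section{The Model}\label{sec:model}

There are $T$ rounds, and $K(t)$ is the set of arms available in round $t$. One arm arrives in round $1$, at most one arrives in each later round, and no arm leaves. We number the arms in order of arrival, so that $K(t)\subseteq[t]=\{1,\dots,t\}$. Arm $i$ has a reward distribution $\mathcal D_i$ on $[0,1]$ with mean $q_i$. An \emph{instance} $\I$ consists of the arrival times and the distributions.

The $n$th pull of arm $i$ returns the $n$th term of an i.i.d.\ sequence with law $\mathcal D_i$, and these sequences are independent. We write $\hat q_{i,n}$ for the average of the first $n$ terms, and $N_{i,t}$ for the number of pulls of arm $i$ before round $t$. Let $i_t$ be the arm pulled in round $t$, and let $i_t^\star$ be the lowest-numbered arm of largest mean in $K(t)$. The regret on $\I$ is
\[
\R(T,\I)=\E\sum_{t=1}^T\big(q_{i_t^\star}-q_{i_t}\big)\le T .
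\]
As in \cite{ghalme}, the arrival time of the best arm is random. We therefore allow $\I$ to be drawn from any law before play begins, and write $\R(T)$ for the average of $\R(T,\I)$. Our upper bounds restrict only the law of this arrival time. Hence they cover the worst case over the reward distributions and over the arrivals of all other arms.

\section{Lower Bound on Regret}\label{sec:lower}

We begin with Theorem 1 of \cite{ghalme}. Our instance, like theirs, places the best arm uniformly at random. Unlike theirs, it has no reward noise.

\begin{theorem}\label{thm:lower}
For $T\ge3$, there is a random instance, whose best arm arrives at a uniformly distributed time, on which every algorithm has $\R(T)\ge\lfloor T/3\rfloor^2/(2T)=\Omega(T)$.
\end{theorem}

\begin{proof}
Let arm $t$ arrive in round $t$, and let $X$ be uniform on $[T]$. Arm $X$ always pays $1$. Among the other arms, arm $1$ pays $1/2$ and the rest pay $0$. By conditioning on its internal randomness, we may assume that the algorithm is deterministic.

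Put $h=\lfloor T/3\rfloor$. Run the algorithm for $2h$ rounds with arm $1$ paying $1/2$ and \emph{all} other arms paying $0$, and let $S$ be the set of arms other than $1$ that it pulls. If $X\notin S\cup\{1\}$, the true run agrees with this run for $2h$ rounds. Consider two disjoint groups of such values.
\begin{itemize}
\item At least $h$ values satisfy $X>2h$. For these, every arm of $S$ costs at least $1/2$.
\item At least $h-|S|$ values lie in $\{2,\dots,h+1\}\setminus S$. For these, each of the rounds $h+1,\dots,2h$ costs at least $1/2$, since arm $X$ is available and is not pulled.
\end{itemize}
Thus $T\,\R(T)\ge h|S|/2+(h-|S|)h/2=h^2/2$.
\end{proof}

\subsection{Arrival of the Best Arm}

Some assumption on arrivals is therefore necessary. From now on, $X$ is the arrival time of the best arm $i_T^\star$, and we assume that
\[
\PP(X>t)\le G(t)\qquad(t=1,2,\dots)
\]
for a decreasing function $G$ on $(0,\infty)$. The two cases of \cite{ghalme} are the following.

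\medskip
\noindent\textbf{Sub-exponential tail:} $G(t)=e^{-\lambda t}$ with $\lambda>0$.

\smallskip
\noindent\textbf{Sub-Pareto tail:} $G(t)=t^{-\beta}$ with $\beta>0$.

\section{Preliminaries}\label{sec:prelim}

We write $u_+=\max(u,0)$ and $\log_+u=(\log u)_+$. For $z>0$, the Lambert function $W(z)$ is the unique $w>0$ with $we^w=z$. We need only this definition.

We quote two facts from Hoeffding~\cite{hoeffding}. If $r\in[0,1]$ has mean $q$, and $\hat q_n$ is the average of $n$ independent copies of $r$, then for all $x>0$,
\begin{equation}\label{eq:hoeffding}
\E\,e^{2x(q-r)-x^2/2}\le1
\qquad\text{and}\qquad
\PP(\hat q_n-q>x)\le e^{-2nx^2}.
\end{equation}

\section{The BL-MOSS Algorithm and Regret Analysis}\label{sec:main}

\subsection{The \alg\ Algorithm}

Given $\alpha\in(0,1]$, let $k=\lceil\alpha T\rceil$. The \moss\ index of arm $i$ in round $t$ is
\[
U_{i,t}=\hat q_{i,N_{i,t}}+b(N_{i,t}),
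\qquad\text{where}\qquad
b(n)=\sqrt{\frac1n\log_+\frac{T}{kn}},
\]
and $U_{i,t}=+\infty$ if $N_{i,t}=0$. In round $t$, \alg\ pulls an arm of largest index in $A_t=K(t)\cap[k]$, with any rule for ties. The pseudocode in \cite{ghalme} admits slightly different readings, which Observation~\ref{obs:variants} covers.

\subsection{Regret Analysis of \alg}

Throughout, let $\delta=\sqrt{k/(2T)}$. In the first two lemmas the instance is fixed. We first show that, on average, an index falls short of the true mean by at most $2\delta$.

\begin{lemma}\label{lem:under}
For every arm $j$ and round $t$, and under any rule for pulling arms, $\E(q_j-U_{j,t})_+\le2\delta$.
\end{lemma}

\begin{proof}
Let $r_s$ be the reward in round $s$, and for $x>0$ put
\[
M(x)=\prod_{s<t:\ i_s=j}e^{2x(q_j-r_s)-x^2/2}.
\]
By \eqref{eq:hoeffding}, each round contributes a factor whose mean, given the past and the arm pulled, is at most $1$. Hence $\E M(x)\le1$, and it suffices to prove the pointwise inequality
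\begin{equation}\label{eq:key}
(q_j-U_{j,t})_+\le\delta+\delta^2\int_\delta^\infty M(x)\,\frac{dx}{x^2}.
\end{equation}
We may assume that the left side exceeds $\delta$. Then $n=N_{j,t}\ge1$, and the left side is $y-b$, where $y=q_j-\hat q_{j,n}$ and $b=b(n)$. In particular, $y>b$ and $y>\delta$. For $x\in[y,2y]$,
\begin{align*}
M(x)=e^{n(2xy-x^2/2)}\ge e^{\frac32ny^2}
&\ge e^{nb^2}\cdot e^{\frac32ny(y-b)} \tag*{(as $y\ge b\ge0$)}\\
&\ge\frac{T}{kn}\cdot4ny(y-b) \tag*{(as $e^{3u/2}\ge\frac{3e}{2}u\ge4u$ for $u\ge0$)}\\
&=\frac{2y(y-b)}{\delta^2}.
\end{align*}
Since $\int_y^{2y}x^{-2}\,dx=1/(2y)$, the interval $[y,2y]$ alone contributes at least $y-b$ to the right side of~\eqref{eq:key}.
\end{proof}

Next, we bound the regret when the best arm arrives in time to be explored.

\begin{lemma}\label{lem:internal}
On every instance with $X\le k$, \alg\ satisfies $\R(T,\I)\le6\sqrt{kT}$.
\end{lemma}

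\begin{proof}
We may assume that $k\le T/36$, since otherwise the bound exceeds $T$. The arm $i_t^\star$ is determined by the instance, and it lies in $A_t$ because $i_t^\star\le i_T^\star\le X\le k$.

The rounds in which an arm is pulled for the first time cost at most $k$ in total. In any other round $t$, write $i=i_t$ and $n=N_{i,t}\ge1$. Since $U_{i_t^\star,t}\le U_{i,t}=\hat q_{i,n}+b(n)$,
\begin{equation}\label{eq:split}
q_{i_t^\star}-q_i\le(q_{i_t^\star}-U_{i_t^\star,t})_++\delta+(\hat q_{i,n}-q_i-\delta)_++b(n).
\end{equation}
By Lemma~\ref{lem:under}, the first two terms contribute at most $3\delta T$ to the regret. Each pair $(i,n)$ occurs in at most one round, so we may sum the last two terms over all $n\ge1$ for each of the at most $k$ arms. By \eqref{eq:hoeffding} and $\sum_{n\ge1}e^{-nu}\le1/u$,
\[
\sum_{n\ge1}\E(\hat q_{i,n}-q_i-\delta)_+\le\int_\delta^\infty\sum_{n\ge1}e^{-2nx^2}\,dx\le\frac1{2\delta}.
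\]
Since $b$ is nonincreasing on $(0,\infty)$, the substitution $s=(T/k)e^{-u}$ gives
\begin{equation}\label{eq:bonus}
\sum_{n\ge1}b(n)\le\int_0^{T/k}b(s)\,ds=\sqrt{\frac Tk}\int_0^\infty\sqrt u\,e^{-u/2}\,du=\sqrt{\frac{2\pi T}{k}}.
\end{equation}
Altogether,
\[
\R(T,\I)\le k+3\delta T+\frac{k}{2\delta}+\sqrt{2\pi kT}
\le\Big(\frac16+2\sqrt2+\sqrt{2\pi}\Big)\sqrt{kT}<6\sqrt{kT}.\qedhere
\]
\end{proof}

We now average over the instance.

\begin{lemma}\label{lem:total}
For every $\alpha\in(0,1]$, \alg\ satisfies $\R(T)\le10\,T\max\{\sqrt\alpha,\,G(\alpha T)\}$. Any $\alpha$ with $\sqrt\alpha=G(\alpha T)$ minimizes this bound.
\end{lemma}

\begin{proof}
Instances with $X>k$ contribute at most $T\,G(k)\le T\,G(\alpha T)$. Suppose that $X\le k$. If $k=1$, only the best arm is pulled and the regret is $0$. Otherwise $k\le2\alpha T$, and Lemma~\ref{lem:internal} bounds the regret by $6T\sqrt{2\alpha}\le9T\sqrt\alpha$. This proves the bound. The second statement holds because $\sqrt\alpha$ increases with $\alpha$ while $G(\alpha T)$ decreases.
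\end{proof}

\subsubsection{Sub-exponential tail distribution}

The following is Theorem 3 of \cite{ghalme} with an explicit constant. The lower bound on $T$ assumed there is not needed for the general bound, and for $c=1/2$ it implies our condition $2\lambda T\ge e$.

\begin{theorem}\label{thm:exp}
Suppose that $X$ has a sub-exponential tail with parameter $\lambda$. For every $c>0$, \alg\ with $\alpha=\frac{W(\lambda T/c)}{\lambda T/c}$ satisfies
\[
\R(T)\le10\,T\max\big\{e^{-W(\lambda T/c)/2},\,e^{-cW(\lambda T/c)}\big\}.
\]
The choice $c=1/2$ minimizes this bound. If $2\lambda T\ge e$, it gives $\R(T)\le10\sqrt{\frac{T\log(2\lambda T)}{2\lambda}}$.
\end{theorem}

\begin{proof}
Let $w=W(\lambda T/c)$, so that $\alpha=cw/(\lambda T)=e^{-w}$. Then $G(\alpha T)=e^{-cw}=\alpha^c$, and Lemma~\ref{lem:total} gives both the bound and the optimality of $c=1/2$. For $c=1/2$, the bound is $10\sqrt{Tw/(2\lambda)}$. If $we^w=2\lambda T\ge e$, then $w\ge1$, and hence $w\le\log(2\lambda T)$.
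\end{proof}

\subsubsection{Sub-Pareto tail distribution}

In the same way we obtain Theorem 4 of \cite{ghalme}, for every horizon $T$.

\begin{theorem}\label{thm:pareto}
Suppose that $X$ has a sub-Pareto tail with parameter $\beta$. For every $c>0$, \alg\ with $\alpha=T^{-\beta/(c+\beta)}$ satisfies
\[
\R(T)\le10\max\Big\{T^{\frac{2c+\beta}{2(c+\beta)}},\,T^{\frac{c+\beta(1-c)}{c+\beta}}\Big\}.
\]
The choice $c=1/2$ minimizes this bound and gives $\R(T)\le10\,T^{\frac{1+\beta}{1+2\beta}}$.
\end{theorem}

\begin{proof}
Here $G(\alpha T)=T^{-c\beta/(c+\beta)}=\alpha^c$. Apply Lemma~\ref{lem:total}.
\end{proof}

\subsection{Important Observations}

\begin{observation}\label{obs:variants}
The pseudocode of \cite{ghalme} uses $A_t=K(t)$ while $|K(t)|\le k$, and $A_t=K(k)$ afterwards. Our bounds hold unchanged for this rule. The pseudocode can also be read as using $|A_t|$ instead of $k$ in the bonus. In that case, under either rule for $A_t$, the bounds hold with $8$ and $13$ in place of $6$ and $10$.
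\end{observation}

\begin{proof}
About $A_t$, we used only that $A_t\subseteq[k]$, and that $i_t^\star\in A_t$ when $X\le k$. The latter remains true, because $|K(t)|>k$ forces $t>k\ge X$, and then $i_t^\star=i_T^\star\in K(k)$.

Replacing $k$ by $|A_t|\le k$ can only raise an index, so Lemma~\ref{lem:under} still holds. Arm $i$ is pulled only when $|A_t|\ge i$, so by \eqref{eq:bonus} its bonuses sum to at most $\sqrt{2\pi T/i}$. The total over $i\le k$ is at most $2\sqrt{2\pi kT}$. In Lemma~\ref{lem:internal} we may now assume that $k\le T/64$, and the constant becomes $\frac18+2\sqrt2+2\sqrt{2\pi}<8$. In Lemma~\ref{lem:total} it becomes $8\sqrt2+1<13$.
\end{proof}

\begin{observation}
Lemma~\ref{lem:internal} uses its hypothesis only to ensure that $i_t^\star\in A_t$. Its proof therefore also gives the bound $6\sqrt{kT}$ for \moss\ with $k$ fixed arms, which is the statement quoted as Theorem 2 in \cite{ghalme}.
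\end{observation}

\section{Additional Related Work}\label{sec:related}

The model, the algorithm, the choices of $\alpha$, and the split according to whether the best arm arrives in time are all due to Ghalme et al.~\cite{ghalme}. The \moss\ index and its analysis by peeling are due to Audibert and Bubeck~\cite{ab}; see \cite[Chapter 9]{ls} for a textbook account.

The analyses closest to ours are those of Bubeck and Liu~\cite{bl} and Garivier et al.~\cite{ghms}, both for fixed arms. The decomposition \eqref{eq:split} and the two sums after it follow \cite{ghms}, which builds on \cite{bl}. Both papers also contain estimates of the form of Lemma~\ref{lem:under}, with larger constants, that rest on peeling. Integrating exponential supermartingales over their parameter is the classical method of mixtures~\cite{robbins}. What is new, to our knowledge, is inequality \eqref{eq:key} and its use in place of peeling. Garivier et al.\ prove the bound $k-1+17\sqrt{kT}$ for the smaller bonus $b(n)/\sqrt2$. Our argument does not cover that bonus, so the two constants are not directly comparable.

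The proof of Theorem~\ref{thm:lower} is a noiseless form of a standard device: run the algorithm on a reference instance and plant a better arm where it does not look \cite{acfs}, \cite[Chapter 15]{ls}.

Among recent works, Abraham et al.~\cite{abraham} analyze an anytime \moss\ index on a growing set of arms, with a fixed quantile as the benchmark. Zheng et al.~\cite{zheng} compete with the best available arm using an elimination algorithm, under conditions on how the gaps evolve. Zamir et al.~\cite{zamir} bring \moss-style bonuses to reinforcement learning through a time-uniform concentration inequality.

\section{Discussion and Future Work}\label{sec:discussion}

We have derived the regret guarantees of \alg\ directly from Hoeffding's two bounds. The proof is short because of one cancellation. Exponentiating the \moss\ bonus produces a factor $1/n$, and linearizing the rest of the exponential produces a factor $n$. The resulting lower bound on $M(x)$ has the same form for every sample size, so the sample sizes need not be split into blocks.

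It would be interesting to know whether a similar inequality can simplify the analysis of indices that do not know the horizon, or of the variance-dependent bonuses of \cite{zamir}.

\end{document}
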